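# A short convergence proof for an augmented Lagrangian interior-point method that uses negative curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem for the interior-point method of Moguerza and Prieto: the barrier parameter is reduced infinitely often, and a subsequence of the iterates converges to a second-order KKT point. The hypotheses are those used in the original analysis: smoothness, strict complementarity, a full-rank Jacobian at feasible points, bounded iterates and penalty parameters, and uniform bounds for the modified Hessians and the search directions. A single step-length estimate serves for both fixed and vanishing barrier parameters, and no eigenvalue perturbation theory is needed. The original proof identifies two multiplier estimates that may differ. We keep them apart and apply the acceptance test for negative curvature to both. An example shows that some such correction is necessary.

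**Key words.** Interior-point methods – Negative curvature – Global convergence

## 1. Introduction

We study the convergence of a linesearch method for the possibly non-convex problem

$$\min_x\ f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\ge 0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. The method is due to Moguerza and Prieto [13]. It combines a primal-dual Newton direction with a direction of negative curvature in order to reduce the merit function

$$L_A(x,\lambda;\rho,\mu)=f(x)-\sum_i\mu_i\log x_i-\lambda^Tc(x)+\tfrac12\sum_j\rho_jc_j(x)^2, \tag{2}$$

in which the barrier parameter $\mu$ and the penalty parameter $\rho$ are vectors. The main result of [13], its Theorem 2, asserts that $\mu$ is updated infinitely often and that a subsequence of iterates tends to a second-order KKT point.

The method builds on the barrier functions of Fiacco and McCormick [7], the curvilinear searches of McCormick [12] and Moré and Sorensen [14], and the factorization of Forsgren and Murray [8]. Cano, Moguerza and Prieto [4] developed the approach further for bound constraints. Second-order results for other interior-point methods appear in [2, 5, 15], and for other searches on an augmented Lagrangian in [6, 9]. We know of no proof of the theorem above apart from the original one.

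Our proof keeps the plan of [13]: exclude a constant barrier parameter, obtain first-order points, and then exclude negative curvature. Three observations shorten the work.

- When steps are measured relative to $x$, as in affine scaling, the barrier term can be bounded by a function with bounded third derivatives. One lemma then replaces the two step-length analyses of [13].
- The trial values for the components of $\mu$ are within a fixed factor of each other. This replaces Lemmas 1 and 2 of [13], which exclude that only some components tend to zero.
- Negative curvature at a limit point passes to nearby iterates by projecting one vector. This standard device from the analysis of penalty methods (compare [1, 3]) replaces the spectral perturbation result in [13, Theorem 1].

One point needs correction. The method carries two multiplier estimates, and the formula in [13] for the second derivative of the merit function uses the wrong one. We use the correct formula and test curvature with both estimates, which changes nothing on runs where the printed formula is valid. Our last lemma is needed only for the other runs.

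Section 2 fixes the notation and Section 3 specifies the algorithm. Section 4 states the assumptions and results, and Section 5 concludes. The proofs are in the Appendix. They rely on no result from the literature.

## 2. Notation and general comments

Let $A=\nabla c(x)$ be the $m\times n$ Jacobian, and let $H(x,\lambda)=\nabla^2f(x)-\sum_j\lambda_j\nabla^2c_j(x)$. The diagonal matrices formed from $x,z,\mu,\rho$ are $X,Z,M,R$. A *KKT point* is a triple $w^*=(x^*,\lambda^*,z^*)$ that solves

$$\nabla f-A^T\lambda-z=0,\qquad c=0,\qquad Xz=0,\qquad x,z\ge0. \tag{3}$$

An index $i$ is *active* if $x_i^*=0$. The KKT point is *second-order* if $H(x^*,\lambda^*)$ is positive semidefinite on

$$T=\{v:\ \nabla c(x^*)v=0,\ v_i=0\text{ for all active }i\}.$$

We usually omit the iteration index $k$, and a superscript $+$ marks values at the next iteration. "Eventually" means for all large $k$ in the sequence under discussion. The letter $C$ denotes positive constants independent of $k$, and norms are Euclidean.

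## 3. The algorithm

An iteration starts from $x,z,\mu>0$, $\rho\ge0$ and two multiplier estimates $\lambda$ and $\hat\lambda$. We describe the version analyzed in [13, Section 6]. All its constants are positive, with

$$\gamma<\tfrac12,\qquad \beta_{nc},\beta_\mu<1,\qquad \beta_z,\beta_m\le1,\qquad \beta_y\le 1/\sqrt n,\qquad \beta_c>2\beta_v .$$

### 3.1. The descent direction

The direction $d$, the next estimate $\hat\lambda^+$ and a target $\tilde z$ for $z$ solve the modified Newton equations

$$\bar Hd-A^T\hat\lambda^+-\tilde z=-\nabla f,\qquad Ad=-c,\qquad Zd+X\tilde z=\mu. \tag{4}$$

In the notation of [13], $d=d_x$, $\hat\lambda^+=\lambda+d_{\lambda\rho}$ and $\tilde z=z+d_z$. Put $\bar G=\bar H+X^{-1}Z$. The modification is such that, for a fixed $\eta>0$,

$$\bar H\text{ and }d\text{ are bounded},\qquad v^T\bar Gv\ge\eta\|v\|^2\ \text{ whenever }Av=0. \tag{5}$$

The derivative of $L_A$ along $(d,\hat\lambda^+-\lambda)$ is

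$$\begin{aligned}\sigma&=d^T\big(\nabla f-X^{-1}\mu-A^T(\lambda-Rc)\big)-c^T(\hat\lambda^+-\lambda)\\&=-d^T\bar Gd-2c^T(\hat\lambda^+-\lambda)-c^TRc,\end{aligned} \tag{6}$$

where the second line follows from (4).

### 3.2. The direction of negative curvature

Let $G=H(x,\hat\lambda-Rc)+X^{-1}Z$. Let $\nu\ge0$ be the least number such that $G+\nu I$ is positive semidefinite on the null space of $A$. The factorization supplies a candidate $q$ with

$$\begin{gathered}Aq=0,\qquad q^T(\nabla f-X^{-1}\mu)\le0,\\ q^TGq\le-\gamma_1\nu^2,\qquad \|q\|^2\le\gamma_2\nu,\qquad |q_i|\le\beta_{dn}x_i .\end{gathered} \tag{7}$$

Write $\kappa(\ell)=q^T\big(H(x,\ell-Rc)+MX^{-2}\big)q$. The candidate is *accepted*, and we set $p=q$, if

$$\|c\|\le\beta_v,\qquad \max\big(\kappa(\hat\lambda),\kappa(\lambda)\big)<-\beta_{nc}\gamma_1\nu^2, \tag{8}$$

and condition (10) below holds for this choice. Otherwise $p=0$.

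### 3.3. The curvilinear search

Let $\phi(\alpha)$ be the value of $L_A$ at

$$x(\alpha)=x+\alpha p+\alpha^2d,\qquad \lambda(\alpha)=\lambda+\alpha^2(\hat\lambda^+-\lambda).$$

The chain rule and (7) give

$$\phi'(0)\le0,\qquad \phi''(0)=\begin{cases}2\sigma+\kappa(\lambda)&\text{if }q\text{ is accepted},\\ 2\sigma&\text{otherwise.}\end{cases} \tag{9}$$

Every iteration satisfies

$$\phi''(0)\le\hat\delta\,\big(\min(\sigma,0)-\|c\|^2\big). \tag{10}$$

When $p=0$, this is enforced by the choice of $\rho$.

Put $\delta=\max(0.995,1-\|\mu\|)$. Let $\bar\alpha\le\infty$ be the first positive $\alpha$ at which a component of $x(\alpha)$ vanishes. Starting from $\alpha_{\max}=\min(1,\delta\bar\alpha)$, the step is halved until

$$\phi(\alpha)\le\phi(0)+\tfrac12\gamma\alpha^2\phi''(0),\qquad \|c(x(\alpha))\|\le\beta_c. \tag{11}$$

The result $\alpha_p$ gives $x^+=x(\alpha_p)$ and $\lambda^+=\lambda(\alpha_p)$.

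### 3.4. Parameter updates

The bound multipliers become $z^+=z+\alpha_d(\tilde z-z)$, where $\beta_z\bar\alpha_d\le\alpha_d\le\bar\alpha_d$ and

$$\bar\alpha_d=\min\Big(1,\ \delta\min_{i:\,\tilde z_i<z_i}\frac{z_i}{z_i-\tilde z_i}\Big).$$

Besides (10), we need only one feature of the penalty rule. A component of $\rho$ is lowered only if it reaches a threshold, and that threshold grows by a fixed amount at each such reduction.

For the barrier parameter, put $y=Xz$ and

$$F=\begin{pmatrix}\nabla f-A^T\hat\lambda-z\\ c\\ (1-\beta_m)y+\beta_m(z-X^{-1}\mu+\mu)\end{pmatrix},\qquad \theta=\min(\|F\|,\|F\|^2).$$

The trial values are

$$\tau_i=\min\big(\tfrac14,\exp(-1/\theta)\big)\,\max\Big(\theta\,\frac{y_i+\beta_y\|y\|}{\|y\|^2},\ \frac{x^Tz}{n}\Big). \tag{12}$$

If $\tau_i<\mu_i$, component $i$ is *updated* to $\mu_i^+=\beta_\mu\tau_i$. Otherwise $\mu_i^+=\mu_i$.

### 3.5. Relation to the original description

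Properties (5) and (7) are those that [13] attributes to its factorization and uses in its proof, and we likewise take them as the specification of the linear algebra. In particular, Appendix A.3 of [13] uses the bound on $d$ and the uniform definiteness. Its Appendix A.5 uses the bound on $\bar H$ and the two-sided bound on $q_i/x_i$. As in that proof, we leave out the rescaling of $q$, the condition on $\phi'(\alpha)$ and the fixed tolerances of the implementation.

The correction is the presence of $\kappa(\lambda)$ in (8). Formula (44) of [13] states that $\phi''(0)=2\sigma+\kappa(\hat\lambda)$, and the test (27) there involves $\kappa(\hat\lambda)$ alone. By (9), that formula is valid when $\kappa(\lambda)=\kappa(\hat\lambda)$, for instance for linear constraints, and then (8) is exactly the original test. In general the curvature of the merit function itself must be tested, as the implementation in [13, Section 7.1] also does. Appendix A.8 shows that Theorem 1 below becomes false if $\kappa(\lambda)$ is dropped from (8).

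## 4. Theoretical results

We consider an infinite run on which every step is defined; in particular, $\theta>0$ in (12). All the results use the five assumptions of [13].

- **A.1** The third derivatives of $f$ and $c$ are Lipschitz continuous on $x\ge0$.
- **A.2** Every solution of (3) is strictly complementary, that is, $x+z>0$.
- **A.3** The iterates $x,\lambda,\hat\lambda,z$ are bounded.
- **A.4** The penalty parameters are bounded.
- **A.5** The matrix $\nabla c(x)$ has rank $m$ whenever $x$ is feasible for (1).

The argument has three parts.

- Lemma 1 is the step-length estimate.
- Lemmas 2 and 3 show that $\mu\to0$ and produce KKT limit points.
- Lemmas 4 to 6 show that these points are second-order.

The first result does not require $x$ to stay away from its bounds.

**Lemma 1.** *Suppose that, along a subsequence, either (i) $X^{-1}d$ is bounded, or (ii) $X^{-1}d$ is bounded below and $MX^{-1}d\to0$. Then $\phi''(0)\to0$ along that subsequence.*

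Case (i) rules out a constant barrier parameter.

**Lemma 2.** *The set $\mathcal U$ of iterations in which some component of $\mu$ is updated is infinite.*

We say that a subsequence *approaches* a KKT point $w^*$ if, along it,

$$(x,\hat\lambda,z)\to w^*\qquad\text{and}\qquad \mu_i^2/x_i\to0\ \text{ for all }i .$$

**Lemma 3.** *The barrier parameter tends to zero. Every limit point of $(x,\hat\lambda,z)$ along $\mathcal U$ is a KKT point, and some subsequence approaches it.*

For the second-order analysis we need two consequences of A.2 and A.5. The first is a form of the known link between constraint qualifications and unique multipliers; compare [11].

**Lemma 4.** *Let $w^*$ be a KKT point. The rows of $\nabla c(x^*)$ and the coordinate vectors of the active indices are linearly independent. Moreover, if $(x,z)\to(x^*,z^*)$ along a subsequence and $v^*\in T$, there are vectors $v$ such that, along it,*

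$$v\to v^*,\qquad Av=0,\qquad v^TX^{-1}Zv\to0. \tag{13}$$

Case (ii) of Lemma 1 now shows that only a lagging estimate $\lambda$ could let the method approach a point with negative curvature.

**Lemma 5.** *Let a subsequence approach a KKT point $w^*$ that is not second-order. Along it, $p=0$ eventually, and $\lambda$ does not converge to $\lambda^*$.*

On runs with $\kappa(\lambda)=\kappa(\hat\lambda)$, the proof of Lemma 5 shows directly that no such subsequence exists, and the analysis is complete. For the remaining runs we show that $\lambda$ catches up.

**Lemma 6.** *Suppose that some subsequence approaches a KKT point $w^*$, and that $p=0$ eventually along every such subsequence. Then $\lambda\to\lambda^*$ along one of them.*

Together these lemmas give the main result.

**Theorem 1.** *Consider an infinite run of the algorithm of Section 3, with directions satisfying (5) and (7) and with the test (8). Under A.1–A.5, the barrier parameter is updated infinitely often, and a subsequence of the iterates $(x,\hat\lambda,z)$ converges to a second-order KKT point of (1). In fact $\mu\to0$, and every limit point along the update iterations is a second-order KKT point.*

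## 5. Conclusions

Both the first-order and the second-order convergence of the method come from one fact: when the relative steps are controlled, the search forces $\phi''(0)$ to vanish. The only additional work is caused by the use of two multiplier estimates. As in [13], the boundedness conditions in (5), A.3 and A.4 are assumed, and we have not derived them from the problem data.

## A. Appendix

### A.1. Proof of Lemma 1

By A.4 and the growing threshold, $\rho$ is eventually nondecreasing. After the first step, $\|c\|\le\beta_c$. Let $B$ bound all components of the iterates $x$, and define

$$\Phi=f-\lambda^Tc+\sum_i\mu_i\log(B/x_i)-\tfrac12\sum_j\rho_j(\beta_c^2-c_j^2).$$

This differs from $L_A$ by a function of $\mu$ and $\rho$ alone. It is bounded below, and it does not increase when $\mu$ is lowered or $\rho$ is raised. Hence eventually $\Phi^+\le\Phi+\frac12\gamma\alpha_p^2\phi''(0)$. Since $\phi''(0)\le0$, for the whole sequence

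$$\Phi\text{ is bounded}\qquad\text{and}\qquad \alpha_p^2\phi''(0)\to0. \tag{14}$$

If the lemma fails, we may pass to a further subsequence on which $\phi''(0)\le-\epsilon<0$. As in [14], we contradict (14) by bounding $\alpha_p$ away from zero.

Let $a=X^{-1}p$, which is bounded by (7), and let $b=X^{-1}d$. Put $\bar b=b$ in case (i), and $\bar b=\min(b,0)$ componentwise in case (ii). In both cases $\bar b$ is bounded, $\bar b\le b$ and $\mu^T(b-\bar b)\to0$. On a fixed interval $[0,\alpha_0]$ we therefore have

$$x_i(\alpha)/x_i\ \ge\ 1+\alpha a_i+\alpha^2\bar b_i\ \ge\ \tfrac12 ,$$

so $\alpha_{\max}$ is bounded away from zero.

Inside the logarithms of $\phi$, replace $x_i(\alpha)$ by $x_i(1+\alpha a_i+\alpha^2\bar b_i)$. This gives an upper bound for $\phi$ whose third derivative is uniformly bounded on $[0,\alpha_0]$. At zero it has the same value and slope as $\phi$, and second derivative $\phi''(0)+2\mu^T(b-\bar b)$. Thus

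$$\phi(\alpha)-\phi(0)\le\tfrac12\alpha^2\big(\phi''(0)+2\mu^T(b-\bar b)+C\alpha\big),$$

and eventually the first condition in (11) holds for all $\alpha$ below a fixed positive number.

The same is true of the second condition. Indeed, $Ap=0$ and $Ad=-c$ give

$$\|c(x(\alpha))\|\le(1-\alpha^2)\|c\|+C\|\alpha p+\alpha^2d\|^2 .$$

If $p\ne0$, the right side is at most $\beta_v+C\alpha^2$. If $p=0$, it is at most $(1-\alpha^2)\beta_c+C\alpha^4$. Both are at most $\beta_c$ for small $\alpha$. Halving therefore stops at a step bounded away from zero. ∎

### A.2. Proof of Lemma 2

Suppose that $\mu$ is eventually constant. Since $\Phi$ is bounded, the components of $x$ stay away from zero. Lemma 1(i) gives $\phi''(0)\to0$, and then (10) gives $c\to0$ and $\min(\sigma,0)\to0$.

Whenever $c\to0$ and the components of $x$ stay away from zero, we eventually have

$$\sigma\le-\eta\|d\|^2+C\|c\|. \tag{15}$$

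To see this, note that by A.5 and compactness $A$ eventually has a bounded right inverse. So $d$ is within $C\|c\|$ of the null space of $A$. Since $\bar G$ and $d$ are bounded, (15) follows from (5) and (6).

Consequently $d\to0$, and $\sigma\to0$ by (6). When $q$ is accepted, (8) and (9) give $\beta_{nc}\gamma_1\nu^2<2\sigma-\phi''(0)$. The right side tends to zero, so $p\to0$ by (7). Hence $x^+-x\to0$.

Put $s=X^{-1}\mu$. Then $s^+-s\to0$ and $\tilde z-s=-X^{-1}Zd\to0$. In particular $\tilde z>0$ eventually, so $\alpha_d\ge0.995\beta_z$ and

$$\|z^+-s^+\|\le(1-0.995\beta_z)\|z-s\|+o(1).$$

Taking upper limits yields $z-s\to0$, and so $z^+-\tilde z\to0$. With the first equation in (4), this shows that $F\to(0,0,\mu)$ and $y\to\mu$.

We finish as in [13], with a largest component $\mu_l$. Since $\theta\le\|F\|^2$ and $\beta_y\|\mu\|\le\mu_l$, formula (12) gives

$$\limsup\tau_l\le\tfrac14(\mu_l+\beta_y\|\mu\|)\le\tfrac12\mu_l .$$

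Thus $\mu_l$ is updated again, a contradiction. ∎

### A.3. Proof of Lemma 3

The update rule and (12) give, for all $i$ and $j$,

$$\mu_j^+\le\tau_j\le(1+1/\beta_y)\,\tau_i .$$

By Lemma 2, some $\mu_i$ is updated infinitely often. It tends to zero because $\beta_\mu<1$. At its updates $\tau_i<\mu_i$, so every one of the nonincreasing components $\mu_j$ tends to zero.

Along $\mathcal U$ we now have

$$\beta_y\,\theta\min\big(\tfrac14,\exp(-1/\theta)\big)\le\|y\|\min_i\tau_i\le\|y\|\,\|\mu\|\to0 .$$

Hence $\theta\to0$ and $F\to0$ along $\mathcal U$.

Let $(x,\hat\lambda,z)\to w^*$ along a subsequence of $\mathcal U$. The first two blocks of $F$ give the first two equations in (3). The third block gives $X^{-1}\mu=z+(1/\beta_m-1)y+o(1)$. So $X^{-1}\mu$ is bounded, which implies $\mu_i^2/x_i\to0$. Multiplying the same relation by $X$ gives $0\le Xz\le\mu+o(1)$, so $X^*z^*=0$. ∎

### A.4. Proof of Lemma 4

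Suppose that $\nabla c(x^*)^Tu+h=0$, where $(u,h)\ne0$ and $h$ is supported on the active indices. By A.5, $h\neq0$, and after a change of sign $h$ has a negative entry. Increase $\omega$ from zero until an active component of $z^*+\omega h$ first vanishes. Then $(x^*,\lambda^*+\omega u,z^*+\omega h)$ solves (3) and violates A.2. This proves independence.

It follows that the orthogonal projector onto $\{v:\nabla c(x)v=0,\ v_i=0\text{ for active }i\}$ is continuous at $x^*$. Let $v$ be the projection of $v^*$. Then (13) holds, because $z_i/x_i\to0$ for every inactive $i$. ∎

### A.5. Proof of Lemma 5

All limits are taken along the subsequence. Choose $v^*\in T$ with $v^{*T}H(x^*,\lambda^*)v^*<0$. For the vectors in (13), $v^TGv$ tends to this negative number. Hence $\liminf\nu>0$.

The first equation in (4) shows that $\tilde z$ is bounded. The third can be written as

$$(x_i+z_i)\frac{d_i}{x_i}=d_i-\tilde z_i+\frac{\mu_i}{x_i},$$

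and $x_i+z_i$ has a positive limit by A.2. So $X^{-1}d$ is bounded below and $MX^{-1}d\to0$. By Lemma 1(ii), $\phi''(0)\to0$.

Next, $z_id_i=\mu_i-x_i\tilde z_i$ tends to zero, since either $z_i\to0$ or $x_i\to0$. The first line of (6) then gives

$$\sigma=z^Td-\mu^TX^{-1}d+o(1)\to0 .$$

An accepted candidate has $\phi''(0)<2\sigma-\beta_{nc}\gamma_1\nu^2$. Therefore $q$ is eventually rejected.

Suppose that $\lambda\to\lambda^*$. Then $\kappa(\lambda)-\kappa(\hat\lambda)\to0$, while (7) gives

$$\kappa(\hat\lambda)\le q^TGq+q^TMX^{-2}q\le-\gamma_1\nu^2+\beta_{dn}^2\sum_i\mu_i .$$

Since $\beta_{nc}<1$ and $c,\sigma,\mu\to0$, both (8) and (10) eventually hold with $p=q$. So $q$ is eventually accepted, a contradiction. ∎

### A.6. Proof of Lemma 6

Put $t=\alpha_p^2$. As in the analysis of SQP methods in [10], we use that $\lambda^+=(1-t)\lambda+t\hat\lambda^+$ is a running average of Newton multipliers. We show that it can stay away from $\lambda^*$ only if $\sum_kt^k<\infty$, and that such steps are too short to reach $w^*$.

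*Step 1: the Newton step near $w^*$.* System (4) is equivalent to

$$\begin{pmatrix}\bar H&-A^T&-I\\ A&0&0\\ Z&0&X\end{pmatrix}\begin{pmatrix}d\\ \hat\lambda^+-\lambda^*\\ \tilde z-z^*\end{pmatrix}=\begin{pmatrix}A^T\lambda^*+z^*-\nabla f\\ -c\\ \mu-Xz^*\end{pmatrix}.$$

Take any limit of these matrices along a subsequence with $(x,z)\to(x^*,z^*)$ and $\bar H\to\bar H^*$, and let $(v^*,u,h)$ be a null vector. By A.2, the last two block rows say that $v^*\in T$ and that $h$ is supported on the active indices. The first row then gives $v^{*T}\bar H^*v^*=0$. But (5) and (13) give $v^{*T}\bar H^*v^*\ge\eta\|v^*\|^2$. So $v^*=0$, and Lemma 4 gives $u=0$ and $h=0$.

By compactness, the inverses are uniformly bounded at all late iterations with $(x,z)$ near $(x^*,z^*)$. At those iterations

$$\max\big(\|d\|,\|\hat\lambda^+-\lambda^*\|,\|\tilde z-z^*\|\big)\le r:=K\big(\|x-x^*\|+\|\mu\|\big), \tag{16}$$

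where we choose the constant $K\ge\sup_k\|z^k\|$.

*Step 2: a lagging multiplier makes the steps summable.* Define

$$E=\max\Big(r,\ \|\hat\lambda-\lambda^*\|,\ \|z-z^*\|,\ \max_i\frac{\mu_i^2}{3x_i}\Big),\qquad D=\|\lambda-\lambda^*\| .$$

A subsequence approaches $w^*$ exactly when $E\to0$ along it. If the lemma fails, there is therefore an $\epsilon>0$ such that, eventually,

$$E\le\epsilon\quad\Longrightarrow\quad p=0,\quad D\ge2\epsilon,\quad\text{and (16) holds}.$$

We claim that every late iteration with $E\le\epsilon$ satisfies

$$D^+\le D-\epsilon t,\qquad E^+\le(1+Kt)E. \tag{17}$$

The first inequality follows from $D^+\le(1-t)D+t\epsilon$. For the second, (16) gives $r^+\le(1+Kt)r$, $\|\hat\lambda^+-\lambda^*\|\le E$ and $\|z^+-z^*\|\le E$.

It remains to bound $\mu_i^2/x_i$, which does not increase if $d_i\ge0$. If $d_i<0$, then $x_i^+\ge x_i+d_i$. The choice of $\alpha_{\max}$ also gives $x_i^+\ge(1-\delta^2)x_i\ge\mu_ix_i$ once $\|\mu\|\le0.005$. Hence, by (4),

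$$\mu_i=z_i(x_i+d_i)+x_i(\tilde z_i-z_i)\le(z_i+2E/\mu_i)\,x_i^+ .$$

So $\mu_i^2/x_i^+\le z_i\mu_i+2E\le3E$, which proves (17).

Let $S=\sup_kD^k/\epsilon$. By (17), over any stretch of consecutive late iterations with $E\le\epsilon$, the steps $t$ sum to at most $S$, and $E$ grows by a factor of at most $\exp(KS)$. A stretch that starts with $E\le\epsilon\exp(-KS)$ therefore never ends. Since $\liminf E=0$, we conclude that for the whole sequence

$$E\to0,\qquad p=0\text{ eventually},\qquad \sum_kt^k<\infty .$$

*Step 3: summable steps cannot reach $w^*$.* Since $\sum_kt^k<\infty$, a positive sequence $g$ that eventually satisfies $g^+\ge(1-Ct)g$ cannot tend to zero. We obtain a contradiction by finding one that does.

If some index $i$ is active, take $g=x_i$. By (4) and (16), eventually $d_i\ge-x_i\tilde z_i/z_i\ge-2x_i$, so $x_i^+\ge(1-2t)x_i$.

If no index is active, take $g=\|c\|$. Since $d\to0$, eventually $\alpha_{\max}=1$. Since $t\to0$, the step $2\alpha_p$ is eventually tried and rejected. It violates the first condition in (11), because $c$ and $d$ tend to zero. The second derivative of $L_A$ along $(d,\hat\lambda^+-\lambda)$ is $O(\|d\|^2+\|c\|)$ on the search segment, as $Ad=-c$. Thus

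$$4\gamma t\sigma<\phi(2\alpha_p)-\phi(0)\le4t\sigma+Ct^2(\|d\|^2+\|c\|),$$

that is, $-\sigma<Ct(\|d\|^2+\|c\|)$. With (15) and $t\to0$, this gives $\|d\|^2<C\|c\|$ eventually. So $c\ne0$, and

$$\|c^+\|\ge(1-t)\|c\|-Ct^2\|d\|^2\ge(1-Ct)\|c\| .$$

In both cases $g\to0$, which is the required contradiction. ∎

### A.7. Proof of Theorem 1

Lemmas 2 and 3 give the statements about $\mu$. By A.3, the iterates $(x,\hat\lambda,z)$ have limit points along $\mathcal U$. Let $w^*$ be any of them. By Lemma 3 it is a KKT point, and some subsequence approaches it.

Suppose that $w^*$ is not second-order. By Lemma 5, along every approaching subsequence $p=0$ eventually and $\lambda\not\to\lambda^*$. This contradicts Lemma 6. ∎

### A.8. Why both multipliers are tested

This example is not used in the proof. It meets A.1–A.5 and all the requirements of Section 3, except that $\kappa(\lambda)$ is dropped from (8). Its barrier parameter is never updated.

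Write $x=(10+u,10+v)$. Take $c=v-\sin^2u\cos u$, $\rho=0$, $\bar H=I$ and $\mu=(\epsilon,\epsilon)$ with $\epsilon$ small. Choose a smooth $f$ that equals $x_1$ outside a compact subset of the open orthant and satisfies

$$f-\epsilon\log(x_1x_2)=7v\cos u+u^2(u-\pi)^2/\pi^2\qquad\text{for }|u|\le7,\ |v|\le1 .$$

Assumptions A.1 and A.5 are clear. A.2 holds because the only feasible boundary point has $x_1=0$, $x_2>0$ and multiplier $z_1=1$.

Start at $(u,v)=(0,0)$ with $\lambda=-1$, $\hat\lambda=-7$ and $z=X^{-1}\mu$. Then $d=0$, $\sigma=0$, $\hat\lambda^+=7$ and $\nu=12+O(\epsilon)$. The vector $q=(2\pi,0)$ satisfies (7) with $\gamma_1=\beta_{dn}=1$ and $\gamma_2=4$. Since $\kappa(\ell)=8\pi^2(1+\ell)$, it passes the test on $\kappa(\hat\lambda)$, and (10) holds with $\phi''(0)=0$.

The search rejects $\alpha=1$ and accepts $\alpha=\frac12$. This leads to $(u,v)=(\pi,0)$ with $\lambda=1$ and $\hat\lambda=7$. By symmetry, the candidate $q=(-2\pi,0)$ then restores the initial $x$, $\lambda$ and $\hat\lambda$.

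Throughout this cycle $z=O(\epsilon)$, and the first block of $F$ is $(0,\pm14)+O(\epsilon)$. Hence $\tau_i\ge\beta_y/(4\|y\|)>\epsilon$ at every iteration, and no update occurs.
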